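\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{as}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\TK}{\mathcal{T}}
\newcommand{\LK}{\mathcal{L}}
\newcommand{\IK}{\mathcal{S}_{\rho}}
\newcommand{\SX}{\mathcal{S}_{\mathbf{x}}}
\newcommand{\TX}{\mathcal{T}_{\mathbf{x}}}
\newcommand{\TXL}{\mathcal{T}_{\mathbf{x}\lambda}}
\newcommand{\TXM}{\mathcal{T}_{\mathbf{x}\mu}}
\newcommand{\bK}{\mathbf{K}}
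\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bby}{\bar{\mathbf{y}}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\MM}{\mathcal{M}}

\title{Saturation Is Unavoidable: Minimax Rates of Multi-round Sketching\\
for Least-Squares Regression over Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least-squares regression over a Hilbert space when the $n$ inputs can be
reached only through $k$ rounds of sketches of dimension $m$. Under a source
condition of order $\zeta$ and a capacity condition of order $\gamma$, we determine
the minimax error over all adaptive randomized algorithms, for every fixed $k\ge2$
and in a range of norms. In the prediction norm, and for $2\zeta+\gamma>1$, it is of
exact order $n^{-\zeta/(2\zeta+\gamma)}+m^{-\min(\zeta,\nu)/\gamma}$. Here
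$\nu=(k+1)/2$ for products with the data operator and its adjoint, and $\nu=k+1$ for
products with the kernel matrix. Thus sketches of the size of the effective dimension
give optimal rates if and only if $\zeta\le\nu$. For $\zeta>1$, the optimal estimator
needs a polynomially smaller sketch than sketched-regularized algorithms do. The lower
bound extends to arbitrary nonlinear sketches that are sums over the sample: with $p$
passes, they saturate no later than $\zeta=p+1/2$.
\end{abstract}

\section{Introduction}

Let $H$ be an infinite-dimensional separable real Hilbert space, and let
$(x_i,y_i)_{i=1}^n$ be independent draws from an unknown distribution $\rho$ on
$H\times\mR$. From this sample one seeks an approximate solution of
\begin{equation}\label{eq:risk}
\inf_{\omega\in H}\int_{H\times\mR}(\la\omega,x\ra-y)^2\,d\rho(x,y).
\end{equation}
Kernel regression is the case in which $x$ is a feature vector in a reproducing kernel
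Hilbert space. The difficulty of \eqref{eq:risk} is described by the regularity $\zeta$
of the target and the capacity exponent $\gamma$ of the inputs. When $2\zeta+\gamma>1$,
the best possible prediction error is $n^{-\zeta/(2\zeta+\gamma)}$, and the effective
dimension of the problem is $n^{\gamma/(2\zeta+\gamma)}$ \cite{cdv,bm,lrrc}.

A sketched algorithm replaces the inputs by $m$ linear combinations of them. One hopes
to keep the optimal rate with $m$ of the order of the effective dimension
\cite{rcr,ypw}. This work starts from the paper of Lin and Cevher \cite{lc18}, who
confirmed the hope for $\zeta\le1$. They also showed that the rate does not saturate,
that is, it keeps improving when $\zeta$ grows beyond $1$. In that range, however,
their condition on the sketch is $m\gtrsim n^{\gamma\zeta/(2\zeta+\gamma)}$, the
$\zeta$-th power of the effective dimension. A smoother target, which is statistically
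easier, then calls for a larger sketch. Later analyses of random projections keep this
condition \cite{lc20,lc21,ww}. It is natural to ask whether saturation can be removed
from the sketch dimension as well. One could use the sketch differently, let it depend
on the outputs, sketch again adaptively, or give up linearity.

We show that none of these removes it in a bounded number of rounds, and we determine
exactly how far each round postpones it. With $k\ge2$ rounds of $m$ products with the
data operator or its adjoint, the minimax prediction error is
\[
n^{-\frac{\zeta}{2\zeta+\gamma}}+m^{-\frac1\gamma\min\left(\zeta,\frac{k+1}{2}\right)},
\]
with no logarithmic factor (Theorem \ref{thm:main}). So the effective dimension
suffices precisely when $k\ge2\zeta-1$. The algorithm of \cite{lc18} takes two rounds.
With the same two rounds, our estimator needs only the power $2/3$ of its sketch
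dimension when $\zeta\ge3/2$, and no algorithm needs less. We obtain the corresponding
law for products with the kernel matrix, and, up to the word length, for arbitrary
additive summaries of the sample (Theorem \ref{thm:bits}).

Several lower bounds are known in related models. Pilanci and Wainwright \cite{pw}
treat estimators that see a single oblivious sketch of both inputs and outputs. The
total number of matrix--vector products needed for a linear system is bounded from
below in \cite{nem,bhsw,dem}, and under spectral decay in \cite{liu}. Rounds of linear
measurements for low-rank recovery are studied in \cite{kw}. These last results
determine a number of products or rounds up to constant or logarithmic factors. That is
not enough here, because a single extra round changes the exponent of the rate.
Moreover, the capacity condition forces the hard instance to have dimension $O(m)$, so
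the algorithm sees a constant fraction of it in every round.

Our estimator begins with randomized power iteration \cite{hmt}, which was applied to
principal component regression in \cite{ma}. The probabilistic estimates on the sample
follow \cite{cdv,lrrc,lc18}. The lower bound uses a path-shaped instance, in the
tradition of \cite{nem}, and an induction on rounds modelled on pointer chasing
\cite{nw}. Three ingredients are new. The first is an instance whose target is as
smooth as desired, whose outputs reveal nothing, and whose solution still depends on
the far end of the path. The second is a pointer chasing bound for random rotations,
proved by transportation, which covers linear and nonlinear sketches together. The
third is a two-level estimator that gains the full benefit of the last round in the
presence of noise and misspecification.

Section \ref{sec:learning} defines the algorithms. Section \ref{sec:results} states the
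assumptions and the results, and Section \ref{sec:proof} proves them. The proofs of the
auxiliary statements are in the supplement.

\section{Learning with Multi-round Sketched Algorithms}\label{sec:learning}
This section fixes the notation, defines the class of algorithms, and presents our
estimator.

\subsection{Notations and Auxiliary Operators}
We keep the notation of \cite{lc18}. The law of $x$ is $\rho_X$, the norm of
$L^2_{\rho_X}$ is $\|\cdot\|_\rho$, and $\|x\|\le\kappa$ almost surely for some
$\kappa\ge1$. Put $\IK\omega=\la\omega,\cdot\ra\in L^2_{\rho_X}$, $\TK=\IK^*\IK$ and
$\LK=\IK\IK^*$. Let $f_\rho(x)=\mE[y|x]$, and let $f_H$ be its orthogonal projection
onto the closure of the range of $\IK$, so that $\IK^*f_\rho=\IK^*f_H$. The empirical
objects are
\[
\SX\omega=n^{-1/2}(\la\omega,x_i\ra)_{i\le n},\qquad \TX=\SX^*\SX,\qquad
\bK=\SX\SX^*,\qquad \bby=n^{-1/2}(y_i)_{i\le n}.
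\]
For a positive operator $X$ we write $X_\eta=X+\eta I$. The error of $\omega\in H$ is
\[
\err_a(\omega)=\|\LK^{-a}(\IK\omega-f_H)\|_\rho .
\]
For $a=0$ its square is the excess risk in \eqref{eq:risk}, and $a=1/2$ corresponds to
the norm of $H$. For an integer $\tau\ge1$, the iterated ridge filter and its residual
are
\[
\GG_\eta(u)=\sum_{i=1}^\tau\frac{\eta^{i-1}}{(u+\eta)^{i}},\qquad
\RR_\eta(u)=1-u\GG_\eta(u)=\Big(\frac{\eta}{u+\eta}\Big)^\tau .
\]
For $u\ge0$ and $0\le b\le\tau$ they satisfy
\begin{equation}\label{eq:filter}
(u+\eta)\GG_\eta(u)\le\tau,\qquad (u+\eta)^b\RR_\eta(u)\le\eta^b .
\end{equation}

\subsection{Multi-round Sketched Algorithms}

\begin{defn}\label{def:linear}
A \emph{$(k,m)$-algorithm} knows $\bby$, may use random coins, and learns about the
inputs in $k$ rounds. In each round it chooses at most $m$ queries, as an arbitrary
measurable function of what it knows, and then receives the exact answers.
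\begin{itemize}
\item With \emph{feature access}, a query is a product $\SX v$ or $\SX^*\alpha$, and the
output is any $\hat\omega\in H$.
\item With \emph{kernel access}, a query is a product $\bK\alpha$. The algorithm returns
coefficients $\hat\alpha\in\mR^n$, and $\hat\omega=\SX^*\hat\alpha$.
\end{itemize}
\end{defn}
We fix an orthonormal basis $(e_j)$ of $H$. The query $v$ may be any formal series
$\sum_jv_je_j$ for which the sums $\la v,x_i\ra$ converge. This allows Gaussian white
noise, in which the $v_j$ are independent standard normal variables.

The sketched-regularized algorithms of \cite{lc18} form $\SX^*\mathbf G^*$ for a random
matrix $\mathbf G\in\mR^{m\times n}$ and then apply $\SX$ to it. They take two rounds
with feature access, or one with kernel access. Plain Nystr\"om methods, block Krylov
methods and sketch-preconditioned gradient methods are also of this type.

\begin{alg}\label{alg:main}
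Let $A$ be a bounded operator from a Hilbert space $\mathcal X$ to $\mR^n$. Let $k\ge2$,
$0<\mu\le\lambda$ and $m'=\lfloor m/2\rfloor$. Let $\Gamma$ and $\Omega$ each have $m'$
columns, which are independent white noises divided by $\sqrt{m'}$, in $\mR^n$ and in
$\mathcal X$ respectively. Set
\[
Y=\begin{cases}(AA^*)^{(k-1)/2}\,\Gamma,&k\text{ odd},\\
(AA^*)^{(k-2)/2}A\Omega,&k\text{ even},\end{cases}
\qquad W=Y(Y^*Y+\mu^{k-1}I)^{-1}Y^*,\qquad V=A^*WA .
\]
If $k=2$, let $P$ be the orthogonal projection onto the range of $A^*\Gamma$. If $k\ge3$,
let $P=0$. Set $V'=V+P(A^*A-V)P$ and
\[
\MM_{A,\mu,\lambda}=\GG_\lambda(V')V'\;\GG_\mu(V)A^*W .
\]
The estimator is $\hat\omega=\MM_{\SX,\mu,\lambda}\bby$ with feature access, and
$\hat\omega=\SX^*\MM_{\bK,\mu^2,\lambda^2}\bby$ with kernel access.
\end{alg}

\begin{rem}
1) This is a $(k,m)$-algorithm. The first $k-1$ rounds give $Y$ and the last gives
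$A^*Y$. These determine $V$ and $A^*W$. If $k=2$, the same two rounds also give
$A^*\Gamma$ and $AA^*\Gamma$, which determine $P$ and $PA^*AP$. The queries depend
neither on the outputs nor on $\mu$ and $\lambda$.

2) The factor $\GG_\mu(V)A^*W$ solves the sketched problem at the finest level $\mu$
that the sketch resolves. The factor $\GG_\lambda(V')V'$ then removes the noise below
the statistical level $\lambda$. The term containing $P$ makes this second filter
accurate enough when $k=2$.
\end{rem}

\section{Convergence Results}\label{sec:results}
After the assumptions, we give the minimax rates for linear sketches and then turn to
nonlinear ones.

\subsection{Assumptions}
The three assumptions are those of \cite{lc18}. Fix $M,Q,R,c_\gamma,\zeta>0$, $B\ge0$
and $\gamma\in(0,1]$.

\begin{as}\label{as:1}
Almost surely, $\mE[|y|^l\,|\,x]\le\frac12l!M^{l-2}Q^2$ for every integer $l\ge2$.
\end{as}
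\begin{as}\label{as:2}
$\mE[(f_H(x)-f_\rho(x))^2\,x\otimes x]\preceq B^2\TK$, and $f_H=\LK^\zeta g_0$ with
$\|g_0\|_\rho\le R$.
\end{as}
\begin{as}\label{as:3}
$\tr(\TK\TK_\eta^{-1})\le c_\gamma\eta^{-\gamma}$ for all $\eta>0$.
\end{as}

Let $\mathcal P$ be the class of distributions with $\|x\|\le\kappa$ that satisfy them.
Problem \eqref{eq:risk} need not have a solution when $\zeta<1/2$, and $f_H$ may differ
from $f_\rho$. We fix a confidence parameter $\delta\in(0,1/4]$ and a norm index
$a\in[0,\zeta\wedge\frac12]$. The constants $C,c$, and those hidden in
$\lesssim,\gtrsim,\asymp$, depend only on the constants of $\mathcal P$, on $\delta$,
and on the number of rounds or passes. Put
\[
r_n=n^{-\frac{\zeta-a}{1\vee(2\zeta+\gamma)}},\qquad
\bar r_n=\begin{cases}r_n,&2\zeta+\gamma>1,\\
r_n\log^{\zeta-a}(\mathrm en),&2\zeta+\gamma\le1.\end{cases}
\]

\subsection{Results for Linear Sketches}
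Let $\mathcal E(n,m,k)$ be the infimum of those $\varepsilon$ for which some
$(k,m)$-algorithm achieves $\err_a(\hat\omega)\le\varepsilon$ with probability at least
$1-\delta$ under every $\rho\in\mathcal P$.

\begin{thm}\label{thm:main}
Let $k\ge2$. Put $\nu=(k+1)/2$ for feature access and $\nu=k+1$ for kernel access. For
all $n,m\ge1$,
\begin{equation}\label{eq:main}
r_n+m^{-\frac{(\zeta\wedge\nu)-a}{\gamma}}\ \lesssim\ \mathcal E(n,m,k)\ \lesssim\
\bar r_n+m^{-\frac{(\zeta\wedge\nu)-a}{\gamma}} .
\end{equation}
The lower bound also holds for $k=1$. The upper bound is attained by Algorithm
\ref{alg:main} with $\tau=\lceil\zeta\rceil$ and
\begin{equation}\label{eq:param}
\mu=C_0\Big(m^{-1/\gamma}\vee\frac{\log(\mathrm en)}{n}\Big),\qquad
\lambda=\mu\vee n^{-\frac1{2\zeta+\gamma}},
\end{equation}
where $C_0$ is a large constant, and with $\hat\omega=0$ if $\mu>1$.
\end{thm}

The first term in \eqref{eq:main} is the statistical error, and the second is the price
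of sketching. A sketch of dimension $m$ cannot resolve the eigenvalues below
$\mu\asymp m^{-1/\gamma}$. Each product with $\SX$ or $\SX^*$ damps the unresolved
directions by $\mu^{1/2}$, and prediction at a new input damps them once more. This
gives $\mu^{(k+1)/2}$. The lower bound says that nothing does better, however smooth
the target is and however large $n$ is. Its second term is proved on noiseless,
well-specified distributions.

Comparing the two terms gives the exact sketch dimension.

\begin{corollary}\label{cor:dim}
Let $k\ge2$, $2\zeta+\gamma>1$ and $a<\zeta$. Then $\mathcal E(n,m_n,k)=O(r_n)$ if and
only if $m_n$ is at least a constant multiple of
\begin{equation}\label{eq:dim}
n^{\frac{\gamma}{2\zeta+\gamma}}\quad\text{if }\zeta\le\nu,\qquad\qquad
n^{\frac{\gamma(\zeta-a)}{(\nu-a)(2\zeta+\gamma)}}\quad\text{if }\zeta>\nu .
\end{equation}
In particular, the effective dimension suffices if and only if $k\ge2\zeta-1$ with
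feature access, and if and only if $k\ge\zeta-1$ with kernel access.
\end{corollary}

\begin{rem}\label{rem:compare}
1) Up to logarithms, the condition in \cite[Corollary 4]{lc18} is \eqref{eq:dim} with
$\nu=1$. For example, let $\zeta=3$, $\gamma=1$ and $a=0$. That condition is
$m\gtrsim n^{3/7}$. With feature access and $k=2,3,4,5$, the necessary and sufficient
dimensions are $n^{2/7}$, $n^{3/14}$, $n^{6/35}$ and $n^{1/7}$. With kernel access, two
rounds already give $n^{1/7}$.

2) The gain comes from the estimator and not only from its analysis. Our proof of the
second term of the lower bound allows an algorithm with feature access to return an
$m$-dimensional subspace, and credits it with the best element of that subspace. For
$k=1$, it shows that estimators in the range of $\SX^*\mathbf G^*$ are limited to
$\nu=1$.
\end{rem}

\subsection{Results for Nonlinear Sketches}
Many summaries of a sample are sums of nonlinear functions of the observations.
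Examples are the sketches of compressive learning \cite{gbkt}, and sums of clipped or
quantized gradients. Their size must be counted in bits, since one real number could
encode all the data. We therefore take $H=\mR^D$ in this subsection, and allow $mD$ bits
in place of $m$ vectors.

\begin{defn}
A \emph{$p$-pass additive algorithm with $S$ bits} knows $\bby$ and may use random
coins. In each pass it chooses a commutative monoid with at most $2^S$ elements and
measurable maps $\Phi_1,\dots,\Phi_n$ from $H\times\mR$ into it. It receives
$\sum_i\Phi_i(x_i,y_i)$. The choices may depend on the earlier passes. After $p$ passes
it returns $\hat\omega\in H$.
\end{defn}

\begin{thm}\label{thm:bits}
Let $\nu=p+\frac12$ and $n,m\ge1$.

1) Let $p\ge1$. There is a dimension $D\asymp m$ such that, for every $p$-pass additive
algorithm with $mD$ bits, some $\rho\in\mathcal P$ gives
\[
\err_a(\hat\omega)\gtrsim m^{-\frac{(\zeta\wedge\nu)-a}{\gamma}}
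\quad\text{with probability at least }3/4 .
\]

2) Let $p\ge2$. In every dimension $D$, there is a $p$-pass additive algorithm with
$CmD\log(\mathrm enmD)$ bits that achieves
$\err_a(\hat\omega)\lesssim\bar r_n+m^{-((\zeta\wedge\nu)-a)/\gamma}$ with probability
at least $1-\delta$, under every $\rho\in\mathcal P$.
\end{thm}

So, for guarantees that are uniform in the ambient dimension, a nonlinear pass is worth
two linear rounds and no more.

\begin{rem}
The lower bounds concern estimators in $H$, as in \eqref{eq:risk}, and a bounded number
of rounds. They do not constrain stochastic gradient methods, which adapt after every
observation and can avoid saturation \cite{mnr}. For $k=1$ and for $p=1$ we prove only
the lower bound, and we do not claim that it is sharp.
\end{rem}

\section{Proof}\label{sec:proof}
We first state a deterministic bound for Algorithm \ref{alg:main}. Together with
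probabilistic estimates, it gives the upper bounds. We then construct the hard
distributions and derive both lower bounds from one lemma on random rotations.

\subsection{Deterministic Estimates}

\begin{pro}\label{pro:det}
In Algorithm \ref{alg:main}, let $\|A\|\le\kappa^2$ and $0<\mu\le\lambda\le1$. Write
$U=A^*A$, $\Sigma=AA^*$ and $\MM=\MM_{A,\mu,\lambda}$. Suppose that
\begin{equation}\label{eq:sketch}
\Sigma^{k-1}\preceq2(YY^*+\mu^{k-1}I),\qquad\text{and, if }k=2,\quad
\|A(I-P)\|^2\le2\mu .
\end{equation}
Then the following holds for every $a\in[0,\frac12]$.

1) For $0\le\beta\le\tau-\frac12$,
\[
\|U_\mu^{\frac12-a}(I-\MM A)U^\beta\|\lesssim
\lambda^{\beta+\frac12-a}+\mu^{\frac{k+1}2-a}.
\]

2) Let $\epsilon\in\mR^n$ and $\epsilon_0=\mathbf 1_{[0,\mu]}(\Sigma)\epsilon$. If
\begin{equation}\label{eq:jl}
\|Y^*\epsilon_0\|\lesssim\|\Sigma^{\frac{k-1}2}\epsilon_0\|,
\end{equation}
then $\|U_\mu^{\frac12-a}\MM\epsilon\|\lesssim
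\lambda^{-a}\|U_\lambda^{-\frac12}A^*\epsilon\|$.
\end{pro}

Part 2) does not ask $\epsilon$ to be centered. This lets us cover the misspecified and
the non-attainable cases.

\subsection{Proof for the Upper Bounds}
The next lemma transfers the assumptions to the sample.

\begin{lemma}\label{lem:data}
Let $\rho\in\mathcal P$, and let $\mu\le1$ and $\lambda$ be given by \eqref{eq:param}
with $C_0$ large enough. With probability at least $1-\delta/2$, the following holds.

1) $\TK_\mu\preceq2\TXM$ and $\tr(\TX\TXM^{-1})\le16c_\gamma\delta^{-1}\mu^{-\gamma}$.

2) One can write $\bby=\SX\omega_0+\epsilon$ and
$\omega_0=\TX^{\zeta-\frac12}v+\TX^{\frac12}v'$, where the term with $v$ is absent if
$\zeta\le1$, and
\[
\|v\|\le R,\qquad\|v'\|\lesssim\lambda^{\zeta-1},\qquad
\|\TXL^{-\frac12}\SX^*\epsilon\|\lesssim\lambda^\zeta,\qquad
\err_a(\omega_0)\lesssim\lambda^{\zeta-a}.
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
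If $\mu>1$, then $m$ or $n$ is bounded by a constant, and $\err_a(0)\lesssim1$ suffices.
Let $\mu\le1$, and condition on a sample for which Lemma \ref{lem:data} holds.

\emph{The sketch.} We use the following consequence of \cite{kl}. Take $m'$ independent
centered Gaussian vectors with covariance $X\preceq I$. If
$m'\ge C(\tr X+\log(1/\delta))$, their empirical covariance is within $1/2$ of $X$ in
operator norm, with probability at least $1-\delta/6$.

Consider feature access. The columns of $\sqrt{m'}\,Y$ are independent with law
$N(0,\bK^{k-1})$. Multiply them by $(\bK^{k-1}+\mu^{k-1}I)^{-1/2}$. Since
$u^j/(u^j+\mu^j)\le2u/(u+\mu)$ for $j\ge1$, the resulting covariance has trace at most
$32c_\gamma\delta^{-1}\mu^{-\gamma}$. Also $1\le\mu^{-\gamma}\le C_0^{-\gamma}m$. So for
large $C_0$ the cited bound applies, and it gives the first part of \eqref{eq:sketch}.
The same argument for $Z=A^*\Gamma$ gives $U\preceq2(ZZ^*+\mu I)$. As $(I-P)Z=0$ when
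$k=2$, the second part follows. Finally,
$\mE\|Y^*\epsilon_0\|^2=\|\Sigma^{(k-1)/2}\epsilon_0\|^2$, so \eqref{eq:jl} holds with
probability at least $1-\delta/6$ by Markov's inequality. With kernel access,
$(\bK,\mu)$ is replaced by $(\bK^2,\mu^2)$. This only doubles the exponent $j$.

\emph{Bias and noise.} Write $\hat\omega=\mathcal H\bby$ and
$|e|_a=\|\TXM^{1/2-a}e\|$. We claim that in both models, for
$\frac12\le\beta\le\tau-\frac12$ and $h\in H$,
\begin{equation}\label{eq:both}
|(I-\mathcal H\SX)\TX^\beta h|_a\lesssim(\lambda^{\beta+\frac12-a}+\mu^{\nu-a})\|h\|,
\qquad |\mathcal H\epsilon|_a\lesssim\lambda^{-a}\|\TXL^{-\frac12}\SX^*\epsilon\| .
\end{equation}
With feature access this is Proposition \ref{pro:det}. With kernel access, the polar
decomposition gives $\TX^\beta h=\SX^*(\bK^2)^{\beta'}h'$, where
$\beta'=\frac\beta2-\frac14$ and $\|h'\|\le\|h\|$. Hence
\[
(I-\mathcal H\SX)\TX^\beta h=\SX^*(I-\MM_{\bK,\mu^2,\lambda^2}\bK)(\bK^2)^{\beta'}h' .
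\]
Moreover,
\[
|\SX^*\alpha|_a\le\|\bK_\mu^{1-a}\alpha\|\le
\sqrt2\,\|(\bK^2+\mu^2I)^{\frac12-\frac a2}\alpha\|,\qquad
\|(\bK^2+\lambda^2I)^{-\frac12}\bK\epsilon\|\le\sqrt2\,\|\TXL^{-\frac12}\SX^*\epsilon\| .
\]
So \eqref{eq:both} follows from Proposition \ref{pro:det}, applied with
$(\bK,\mu^2,\lambda^2,a/2,\beta')$ in place of $(A,\mu,\lambda,a,\beta)$.

\emph{The total error.} Since $\TK_\mu\preceq2\TXM$ and $u\mapsto u^{1-2a}$ is operator
monotone, $\|\LK^{-a}\IK e\|_\rho\le\|\TK_\mu^{1/2-a}e\|\le\sqrt2|e|_a$. We apply
\eqref{eq:both} to
$\hat\omega-\omega_0=\mathcal H\epsilon-(I-\mathcal H\SX)\omega_0$. The term with $v'$
contributes $(\lambda^{1-a}+\mu^{\nu-a})\lambda^{\zeta-1}\le2\lambda^{\zeta-a}$, because
$\nu\ge1$. Therefore
\[
\err_a(\hat\omega)\lesssim\lambda^{\zeta-a}+\mu^{\nu-a}\lesssim
n^{-\frac{\zeta-a}{2\zeta+\gamma}}+m^{-\frac{(\zeta\wedge\nu)-a}\gamma}
+\Big(\frac{\log(\mathrm en)}n\Big)^{(\zeta\wedge\nu)-a}.
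\]
If $\zeta\le\nu$, the last term is $\lesssim\bar r_n$ by the definition of $\bar r_n$.
If $\zeta>\nu$, it is $\lesssim n^{-1/2}\le r_n$, because $\nu-a\ge1$.
\end{proof}

\begin{proof}[Proof of Part 2) of Theorem \ref{thm:bits}]
The preceding proof does not use the dimension of $H$. Run Algorithm \ref{alg:main} with
feature access, $k=2p\ge4$ and confidence parameter $\delta/2$. Then $P=0$. Put
$Z_0=\Omega$, $Z_j=\frac1n\sum_ix_ix_i^\top Z_{j-1}$ and $h=\frac1n\sum_iy_ix_i$. The
sum $Z_j$ can be formed in pass $j$, and $h$ in the first pass. They determine the
estimator, because
\[
\SX^*Y=Z_p,\qquad Y^*Y=Z_{p-1}^\top Z_p,\qquad Y^*\bby=Z_{p-1}^\top h .
\]
Let $L=\mathrm enmD$. With probability at least $1-\delta/2$, the norms of $\Omega$ and
of all summands are at most $L^C$. Round each entry of each summand to a multiple of
$L^{-C'}$, and add in a cyclic group large enough to avoid overflow. This takes
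$O(mD\log L)$ bits per pass, and changes $Z_{p-1}$, $Z_p$ and $h$ by at most $L^{C-C'}$.
The estimator is obtained from these by a bounded number of matrix sums, products and
inversions. At the exact values, every inverted matrix has smallest singular value at
least $\mu^{2p-1}\ge n^{-2p}$. So for large $C'$ the estimator moves by at most $1/n$ in
$H$, and its error moves by at most $\kappa/n\lesssim r_n$.
\end{proof}

\subsection{Proof for the Lower Bounds}
The statistical term is of a classical kind \cite{cdv,bm,sha}. The supplement contains a
short proof for the class $\mathcal P$.

\begin{lemma}\label{lem:stat}
For every estimator $\hat\omega\in H$ based on the whole sample, some
$\rho\in\mathcal P$ gives $\err_a(\hat\omega)\gtrsim r_n$ with probability at least $1/3$.
\end{lemma}

The sketching term comes from the following game. Let $\psi_0$ be uniform on
$\{\pm d^{-1/2}\}^d$, and let $O_1,\dots,O_p$ be Haar distributed on $SO(d)$, all
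independent. Player $0$ holds $\psi_0$ and player $i$ holds $O_i$. There are $p$ rounds.
In each, all players simultaneously publish a message, which is a measurable function of
their own input and of the messages of earlier rounds. Player $0$ is unrestricted. The
messages of the other players are all of one of two types:
\begin{itemize}
\item[(L)] at most $m$ products $O_iv$ or $O_i^\top v$, specified by the messages of
earlier rounds;
\item[(N)] an arbitrary string of $md$ bits.
\end{itemize}
With one more round the players could compute $\psi_p=O_p\cdots O_1\psi_0$, one factor
at a time. With $p$ rounds they cannot even approximate it.

\begin{lemma}\label{lem:chase}
There is a universal integer $C_1$ with the following property. Let $d\ge C_1p^3m$, and
let $E\subset\mR^d$ be a subspace of dimension at most $m$ that is determined by the
messages. Then $\dist(\psi_p,E)\ge1/2$ with probability at least $3/4$.
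\end{lemma}

We now place this game inside a regression problem with a smooth target. Fix $k\ge1$ and
$N=\lceil k\vee2\zeta\rceil$. Choose $r\in\{N+1,N+2\}$ with $r+k$ odd, and put
$\ell=(r+k+1)/2$. Consider the path with vertices $-r,\dots,k$. Call $j$ a \emph{column
vertex} if $k-j$ is even, and a \emph{row vertex} otherwise. There are $\ell$ of each.
For $s\in(0,1]$, let $J_s$ be the weighted adjacency matrix in which the edge
$\{j-1,j\}$ has weight $1$ for $j\le0$ and weight $s$ for $j\ge1$.

\begin{lemma}\label{lem:path}
The singular values of $J_s$ lie in $[s/\ell,2]$. There is a vector $u$, supported on
the column vertices, such that
\[
u(k)=s^k,\qquad (J_su)(j)=0\ \text{ for all }j\ge0,\qquad
\|J_su\|+\big\||J_s|^{-2\zeta}J_su\big\|\le C,
\]
where $C$ depends only on $k$ and $\zeta$.
\end{lemma}

The three properties of $u$ will say that the solution reaches the end of the path, that
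the outputs reveal nothing, and that the target is smooth.

\paragraph{The hard distributions.}
Attach a copy of $\mR^d$ to each vertex, and put $D=\ell d$. Let
$\varphi=d^{-1/2}(1,\dots,1)^\top$ and $\Lambda=sI+(1-s)\varphi\varphi^\top$. Given
$\psi_0,O_1,\dots,O_k$, let $O_0$ be the diagonal sign matrix with $O_0\varphi=\psi_0$.
Set
\[
F_j=\Lambda\ \ (j<0),\qquad F_0=O_0\Lambda,\qquad F_j=sO_j\ \ (j\ge1).
\]
Define a $D\times D$ matrix $\bA$, from the column blocks to the row blocks, by
\begin{equation}\label{eq:A}
(\bA\omega)_j=F_j\omega_{j-1}+F_{j+1}^\top\omega_{j+1},
\end{equation}
where the first term is absent for $j=-r$. Change coordinates in each block $j\ge0$ by
$O_j\cdots O_0$. Then $F_j$ becomes $\Lambda$ for $j\le0$ and $sI$ for $j\ge1$. So in
these coordinates $\bA$ is the column-to-row part of $J_s$ in the direction $\varphi$,
and that of $sJ_1$ in each of the $d-1$ orthogonal directions. By Lemma \ref{lem:path},
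its singular values lie in $[s/\ell,2]$, and all but $\ell$ of them are at most $2s$.

Put $\psi_j=\varphi$ for $j<0$ and $\psi_j=O_j\psi_{j-1}$ for $j\ge1$. Let $\omega^\circ$
have blocks $u(j)\psi_j$. Then $\bb=\bA\omega^\circ$ has blocks $(J_su)(j)\psi_j$. These
vanish for $j\ge0$, so they equal $(J_su)(j)\varphi$. Hence \emph{$\bb$ does not depend
on $\psi_0,O_1,\dots,O_k$}. Also $\|(\bA\bA^\top)^{-\zeta}\bb\|\le C$.

Identify $\mR^D$ with the span of $e_1,\dots,e_D$ in $H$. Let $\rho$ be the law of
\[
x=\theta\sqrt D\,\bA^\top e_\iota,\qquad y=c_1\theta^{2\zeta}\sqrt D\,\bb_\iota,
\]
where the row index $\iota$ is uniform on $\{1,\dots,D\}$, the constants $c_0,c_1\le1$
are small, and
\[
(\theta,s)=\begin{cases}(c_0d^{-1/(2\gamma)},\,1),&\zeta\le(k+1)/2,\\
(c_0,\,d^{-1/(2\gamma)}),&\zeta>(k+1)/2.\end{cases}
\]
Then $y=\la\omega_*,x\ra$ with $\omega_*=c_1\theta^{2\zeta-1}\omega^\circ$, so
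$f_\rho=f_H$. Also $\TK=\theta^2\bA^\top\bA$. Under the natural isometry of
$L^2_{\rho_X}$ with $\mR^D$, we have $\LK=\theta^2\bA\bA^\top$ and
$f_H=c_1\theta^{2\zeta}\bb$.

We check that $\rho\in\mathcal P$. In both cases $\theta\le c_0$ and
$\theta s=c_0d^{-1/(2\gamma)}\le c_0d^{-1/2}$. The rows and columns of each $F_j$ have
norm at most $s+d^{-1/2}$, so $\|x\|\le4c_0\sqrt\ell$. The entries of $\bb$ are at most
$Cd^{-1/2}$ in absolute value, so $|y|\le Cc_1$. Assumption \ref{as:1} holds as soon as
$|y|\le M\wedge Q$. Next, $\|\LK^{-\zeta}f_H\|_\rho\le Cc_1$. Finally,
\[
\eta^\gamma\tr(\TK\TK_\eta^{-1})\le\tr\TK^\gamma\le
\ell(2\theta)^{2\gamma}+\ell d(2\theta s)^{2\gamma}\le2\ell(2c_0)^{2\gamma}.
\]
So all the conditions hold when $c_0$ and $c_1$ are small enough.

For $\omega\in H$, let $\omega_k$ be the block at vertex $k$ of its projection onto
$\mR^D$. The corresponding block of $\omega_*$ is $c_1\theta^{2\zeta-1}s^k\psi_k$. Hence
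\begin{equation}\label{eq:errlow}
\err_a(\omega)\ge\Big(\frac{\theta s}\ell\Big)^{1-2a}
\|\omega_k-c_1\theta^{2\zeta-1}s^k\psi_k\|
\gtrsim d^{-\frac{(\zeta\wedge\frac{k+1}2)-a}{\gamma}}\dist(\psi_k,\mR\omega_k),
\end{equation}
because the power of $d$ on the right is, up to a constant,
$\theta^{2\zeta-2a}s^{k+1-2a}$.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Consider feature access, and let $d=C_1k^3m$. Draw $\psi_0,O_1,\dots,O_k$ as in the game
with $p=k$. Condition on the coins of the algorithm and on the row indices of the $n$
observations. These are independent of the inputs of the players, and they determine
$\bby$.

A product with $\SX$ or $\SX^*$ is now determined by one product of $\bA$ or $\bA^\top$
with a known vector. By \eqref{eq:A}, the latter is determined by $\psi_0$ and, for each
$j\ge1$, by one product of $O_j$ or $O_j^\top$ with a block of that vector. So the
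players can simulate the algorithm in $k$ rounds with messages of type (L), player $0$
publishing $\psi_0$ in the first round.

Apply Lemma \ref{lem:chase} with $E=\mR\hat\omega_k$. For Remark \ref{rem:compare}, take
instead for $E$ the set of $k$-th blocks of the returned subspace. By \eqref{eq:errlow},
the error is $\gtrsim m^{-((\zeta\wedge\nu)-a)/\gamma}$ with probability at least $3/4$.
By averaging, the same holds for some fixed $\psi_0,O_1,\dots,O_k$, that is, for some
$\rho\in\mathcal P$.

A $(k,m)$-algorithm with kernel access is a $(2k+1,m)$-algorithm with feature access:
each product with $\bK$ takes two rounds, and forming $\SX^*\hat\alpha$ takes one. This
gives $\nu=k+1$. In both models, Lemma \ref{lem:stat} supplies the term $r_n$.
\end{proof}

\begin{proof}[Proof of Part 1) of Theorem \ref{thm:bits}]
Use the construction with $k=2p$ and $d=C_1p^3\ell m$. Take
$O_1=O_3=\dots=O_{2p-1}=I$, and let player $i$ hold the Haar matrix $O_{2i}$. The row
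vertices are the odd ones. By \eqref{eq:A}, the rows at vertex $2i-1$ depend only on
$O_{2i}$ when $i\ge1$, and the rows at negative vertices depend only on $\psi_0$.

Condition again on the coins and the row indices. Each observation is then known to some
player, to whom we assign it. In each pass, every player publishes the sum of
$\Phi_i(x_i,y_i)$ over the observations assigned to that player. By commutativity these
partial sums determine the total. Each has $mD=(\ell m)d$ bits. Lemma \ref{lem:chase},
with messages of type (N) and with $\ell m$ in place of $m$, gives
$\dist(\psi_k,\mR\hat\omega_k)\ge1/2$ with probability at least $3/4$. We conclude by
\eqref{eq:errlow} and averaging.
\end{proof}

\section{Conclusion}
We have determined the minimax error of sketched least-squares regression for every
fixed number $k\ge2$ of rounds. The result is exact up to constants when
$2\zeta+\gamma>1$, and up to a logarithm otherwise. The absence of saturation in
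\cite{lc18} is paid for by a sketch larger than the effective dimension. For smooth
enough targets, every method with a bounded number of rounds pays such a price. Each
round of products with the data raises the saturation level by exactly $1/2$, and
adaptive or output-dependent queries do not raise it further. A matching bound for
additive sketches in each fixed ambient dimension is not given here, and neither is a
data-driven choice of the two regularization levels.

\begin{thebibliography}{99}\small
\bibitem{bm} G.~Blanchard and N.~M\"ucke. Optimal rates for regularization of statistical inverse learning problems. \emph{Found. Comput. Math.}, 2018.
\bibitem{bhsw} M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem{cdv} A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.}, 2007.
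\bibitem{dem} M.~Derezi\'nski, E.~N.~Epperly and R.~A.~Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{gbkt} R.~Gribonval, G.~Blanchard, N.~Keriven and Y.~Traonmilin. Compressive statistical learning with random feature moments. \emph{Math. Stat. Learn.}, 2021.
\bibitem{hmt} N.~Halko, P.-G.~Martinsson and J.~A.~Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.
\bibitem{kw} P.~Kacham and D.~P.~Woodruff. Lower bounds on adaptive sensing for matrix recovery. \emph{NeurIPS}, 2023.
\bibitem{kl} V.~Koltchinskii and K.~Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli}, 2017.
\bibitem{lc18} J.~Lin and V.~Cevher. Optimal rates of sketched-regularized algorithms for least-squares regression over Hilbert spaces. \emph{ICML}, 2018. arXiv:1803.04371.
\bibitem{lc20} J.~Lin and V.~Cevher. Convergences of regularized algorithms and stochastic gradient methods with random projections. \emph{JMLR}, 2020.
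\bibitem{lc21} J.~Lin and V.~Cevher. Kernel conjugate gradient methods with random projections. \emph{Appl. Comput. Harmon. Anal.}, 2021. arXiv:1811.01760.
\bibitem{lrrc} J.~Lin, A.~Rudi, L.~Rosasco and V.~Cevher. Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces. \emph{Appl. Comput. Harmon. Anal.}, 2020.
\bibitem{liu} Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue and C.~Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
\bibitem{meckes} E.~S.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{minsker} S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.}, 2017.
\bibitem{ma} L.~Mor-Yosef and H.~Avron. Sketching for principal component regression. \emph{SIAM J. Matrix Anal. Appl.}, 2019.
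\bibitem{mnr} N.~M\"ucke, G.~Neu and L.~Rosasco. Beating SGD saturation with tail-averaging and minibatching. \emph{NeurIPS}, 2019.
\bibitem{nem} A.~S.~Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity}, 1992.
\bibitem{nw} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 1993.
\bibitem{pw} M.~Pilanci and M.~J.~Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. \emph{JMLR}, 2016.
\bibitem{rcr} A.~Rudi, R.~Camoriano and L.~Rosasco. Less is more: Nystr\"om computational regularization. \emph{NIPS}, 2015.
\bibitem{sha} O.~Shamir. The sample complexity of learning linear predictors with the squared loss. \emph{JMLR}, 2015.
\bibitem{ww} C.~Wang and Y.~Wang. Random projections for spectral algorithms: optimal rates in Sobolev norms. arXiv:2610.30948, 2026.
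\bibitem{ypw} Y.~Yang, M.~Pilanci and M.~J.~Wainwright. Randomized sketches for kernels: fast and optimal nonparametric regression. \emph{Ann. Statist.}, 2017.
\end{thebibliography}

\appendix
\section*{Supplementary}
\section{Proofs for Section \ref{sec:proof}}
We use two standard facts about positive operators $X$ and $X'$; see the supplement of
\cite{lc18}. The first is the Cordes inequality, $\|X^bX'^b\|\le\|XX'\|^b$ for
$b\in[0,1]$. The second is $\|X^\beta-X'^\beta\|\lesssim\|X-X'\|_{HS}^{\beta\wedge1}$,
for fixed $\beta>0$ and $\|X\|,\|X'\|\le\kappa^2$.

\subsection{Proof of Proposition \ref{pro:det}}
Put $q=(k-1)/2\ge\frac12$, $\bar P=I-P$, and
\[
\bar W=I-W=\mu^{2q}(YY^*+\mu^{2q}I)^{-1},\qquad \Delta=U-V=A^*\bar WA\succeq0 .
\]

\paragraph{Consequences of \eqref{eq:sketch}.}
We have $\|\bar W^{1/2}\Sigma^q\|^2\le2\mu^{2q}$. For $0\le b\le q$ and $u\ge0$, we have
$u^{2b}\le\mu^{2b}+\mu^{2b-2q}u^{2q}$. For $b>q$ we use $\|\Sigma\|\lesssim1$. Together
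these give $\|\bar W^{1/2}\Sigma^b\|\lesssim\mu^{b\wedge q}$ for $0\le b\le\tau$. Since
$\|\bar W^{1/2}AU^b\|=\|\bar W^{1/2}\Sigma^{b+1/2}\|$, it follows that for
$0\le b\le\tau-\frac12$,
\begin{equation}\label{eq:delta}
\|A^*\bar W^{\frac12}\|\lesssim\mu^{\frac12},\qquad\|\Delta\|\lesssim\mu,\qquad
\|\Delta U^b\|\lesssim\mu^{\frac12+((b+\frac12)\wedge q)} .
\end{equation}
We also have
\begin{equation}\label{eq:gain}
\|U_\mu^{\frac12}\bar P\Delta U^b\|\lesssim\mu^{(b+\frac32)\wedge(q+1)} .
\end{equation}
Indeed, if $k\ge3$, then $\bar P=I$ and $q\ge1$, so
$\|U_\mu^{1/2}A^*\bar W^{1/2}\|\lesssim\mu$. If $k=2$, then
$\|U_\mu^{1/2}\bar P\|^2\le3\mu$, and the left side of \eqref{eq:gain} is
$\lesssim\mu^{3/2}=\mu^{q+1}$. For $k=2$, the scalar inequality above also gives
$\|\bar PU^b\|\lesssim\mu^{b\wedge\frac12}$.

The operators $U$, $V$ and $V'=V+P\Delta P$ are positive and within $C\mu$ of each other.
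Let $X,X'$ be any two of them, and let $\eta\ge\mu$. Then
$\|X_\eta(X'_\eta)^{-1}\|\lesssim1$. By the Cordes inequality, for $b\in[0,1]$,
\begin{equation}\label{eq:equiv}
\|X_\eta^{b}(X'_\eta)^{-b}\|=\|(X'_\eta)^{-b}X_\eta^{b}\|\lesssim1,
\qquad\text{and hence}\qquad
\|U_\mu^{\frac12-a}e\|\lesssim\eta^{-a}\|X_\eta^{\frac12}e\| .
\end{equation}

\paragraph{Estimating the bias.}
By the definition of $\MM$,
\begin{equation}\label{eq:split}
I-\MM A=\RR_\lambda(V')+(I-\RR_\lambda(V'))\RR_\mu(V).
\end{equation}
Let $l=\lfloor\beta\rfloor$, and let $b_i=\beta-1-i\ge0$ for $0\le i<l$. For
$X\in\{V,V'\}$, telescoping gives
\begin{equation}\label{eq:tele}
U^\beta=X^lU^{\beta-l}+\sum_{i<l}X^i(U-X)U^{b_i}.
\end{equation}
By \eqref{eq:filter} and \eqref{eq:equiv}, the leading term satisfies, for $\eta\ge\mu$,
\begin{equation}\label{eq:lead}
\|X_\eta^{\frac12}\RR_\eta(X)X^lU^{\beta-l}\|\le
\|X_\eta^{\beta+\frac12}\RR_\eta(X)\|\,\|X_\eta^{-(\beta-l)}U^{\beta-l}\|
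\lesssim\eta^{\beta+\frac12}.
\end{equation}

Consider the second term of \eqref{eq:split}. The operator $I-\RR_\lambda(V')$ is a
contraction that commutes with $V'_\mu$. We use \eqref{eq:equiv} with $\eta=\mu$, and
then \eqref{eq:tele}, \eqref{eq:lead} and \eqref{eq:delta} with $X=V$. This gives
\begin{align*}
\|U_\mu^{\frac12-a}(I-\RR_\lambda(V'))\RR_\mu(V)U^\beta\|
&\lesssim\mu^{-a}\|V_\mu^{\frac12}\RR_\mu(V)U^\beta\|\\
&\lesssim\mu^{-a}\Big(\mu^{\beta+\frac12}+\sum_{i<l}\mu^{i+\frac12}\|\Delta U^{b_i}\|\Big)
\lesssim\mu^{\beta+\frac12-a}+\mu^{q+1-a}.
\end{align*}

For the first term of \eqref{eq:split}, we use \eqref{eq:tele} with $X=V'$ and the
identity $U-V'=\bar P\Delta+P\Delta\bar P$. By \eqref{eq:equiv} and \eqref{eq:lead} with
$\eta=\lambda$, the leading term contributes $\lesssim\lambda^{\beta+1/2-a}$. For the
terms with $\bar P\Delta$, we use \eqref{eq:equiv} with $\eta=\mu$, the bound
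$\|\RR_\lambda(V')V'^i\|\le\lambda^i$, and \eqref{eq:gain}:
\[
\|U_\mu^{\frac12-a}\RR_\lambda(V')V'^i\bar P\Delta U^{b_i}\|
\lesssim\lambda^i\mu^{((b_i+\frac32)\wedge(q+1))-a}
\le\lambda^{\beta+\frac12-a}+\mu^{q+1-a}.
\]
The terms with $P\Delta\bar P$ are present only if $k=2$. For them we use
\eqref{eq:equiv} with $\eta=\lambda$:
\[
\|U_\mu^{\frac12-a}\RR_\lambda(V')V'^iP\Delta\bar PU^{b_i}\|
\lesssim\lambda^{i+\frac12-a}\mu^{1+(b_i\wedge\frac12)}
\le\lambda^{\beta+\frac12-a}+\mu^{\frac32}.
\]
In the last two displays we used $i+b_i+\frac32=\beta+\frac12$ and $\mu\le\lambda\le1$.
Since $q+1=(k+1)/2$, Part 1) follows.

\paragraph{Estimating the noise.}
Let $\xi=A^*W\epsilon$. By \eqref{eq:equiv} and \eqref{eq:filter},
\[
\|U_\mu^{\frac12-a}\MM\epsilon\|\lesssim
\lambda^{-a}\|V_\lambda^{-\frac12}V'\GG_\mu(V)\xi\|
\lesssim\lambda^{-a}\big(\|V_\lambda^{-\frac12}\xi\|
+\lambda^{-\frac12}\mu\|\GG_\mu(V)\xi\|\big)
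\lesssim\lambda^{-a}\|U_\lambda^{-\frac12}\xi\| .
\]
The second step uses $\|V'-V\|\lesssim\mu$. The third uses
$\mu\GG_\mu(u)\le\tau\mu/(u+\mu)\le\tau(\lambda/(u+\lambda))^{1/2}$. As
$\xi=A^*\epsilon-A^*\bar W\epsilon$, it remains to show that
\begin{equation}\label{eq:leak}
\|A^*\bar W\epsilon\|^2\lesssim\lambda\|U_\lambda^{-\frac12}A^*\epsilon\|^2 .
\end{equation}
By \eqref{eq:delta},
$\|A^*\bar W(\epsilon-\epsilon_0)\|\lesssim\mu^{1/2}\|\epsilon-\epsilon_0\|$. Next,
$W=\mu^{-2q}\bar WYY^*$ and $\|\bar W^{1/2}Y\|\le\mu^q$. By \eqref{eq:jl} and the
definition of $\epsilon_0$, we have
$\|Y^*\epsilon_0\|\lesssim\mu^{q-1/2}\|A^*\epsilon_0\|$. Therefore
\[
\|A^*W\epsilon_0\|\le\mu^{-2q}\|A^*\bar W^{\frac12}\|\,\|\bar W^{\frac12}Y\|\,
\|Y^*\epsilon_0\|\lesssim\|A^*\epsilon_0\|,
\]
and so $\|A^*\bar W\epsilon_0\|\lesssim\|A^*\epsilon_0\|$. Altogether,
$\|A^*\bar W\epsilon\|^2\lesssim\la\epsilon,(\Sigma\wedge\mu)\epsilon\ra$. Now
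\eqref{eq:leak} follows from $u\wedge\mu\le2\lambda u/(u+\lambda)$. \qed

\subsection{Proof of Lemma \ref{lem:data}}
We use four events, each of probability at least $1-\delta/8$.

The first comes from Bernstein's inequality for operators \cite{minsker}, in the form
recalled in \cite{lc18}. Let $X_i$ be i.i.d.\ centered self-adjoint Hilbert--Schmidt
operators with $\|X_i\|\le b$ and $\mE X_i^2\preceq\mathcal V$. Then, with probability
at least $1-\delta'$,
\[
\Big\|\frac1n\sum_iX_i\Big\|\le\frac{2bt}{3n}+\sqrt{\frac{2\|\mathcal V\|t}n},
\qquad t=\log\frac{4\tr\mathcal V}{\|\mathcal V\|\delta'} .
\]
Take $X_i=\TK_\mu^{-1/2}(x_i\otimes x_i-\TK)\TK_\mu^{-1/2}$, $b=\kappa^2/\mu$ and
$\mathcal V=b(\TK\TK_\mu^{-1}+e_1\otimes e_1)$. Then $b\le\|\mathcal V\|\le2b$ and
$\tr\mathcal V\le b(1+\kappa^2n)$. For large $C_0$ the bound is at most $1/2$. Hence
$\TK_\eta\preceq2(\TX+\eta I)$ for all $\eta\ge\mu$.

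It follows that $\tr(\TX\TXM^{-1})\le2\tr(\TX\TK_\mu^{-1})$. The mean of the right side
is at most $2c_\gamma\mu^{-\gamma}$. Markov's inequality gives the second event, and
Part 1). The third event is $\|\TX-\TK\|_{HS}\lesssim n^{-1/2}$, which follows from
$\mE\|\TX-\TK\|_{HS}^2\le\kappa^4/n$.

Let $w=\TK^{-1}\mathbf 1_{(\lambda,\infty)}(\TK)\IK^*f_H$. Then
$\IK w=\mathbf 1_{(\lambda,\infty)}(\LK)f_H$, so $\err_a(w)\le R\lambda^{\zeta-a}$ and
$\|f_H-\IK w\|_\rho\le R\lambda^\zeta$. The vector
$\TK_\lambda^{-1/2}\SX^*(\bby-\SX w)$ is an average of $n$ independent copies of
$(y-\la w,x\ra)\TK_\lambda^{-1/2}x$. Its mean is $\TK_\lambda^{-1/2}\IK^*(f_H-\IK w)$,
which has norm at most $R\lambda^\zeta$. Split $y-\la w,x\ra$ into $y-f_\rho$,
$f_\rho-f_H$ and $f_H-\IK w$. By the three assumptions, the variance of the average is
at most
\[
\frac3n\big((Q^2+B^2)c_\gamma\lambda^{-\gamma}+\kappa^2R^2\lambda^{2\zeta-1}\big)
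\lesssim\lambda^{2\zeta},
\]
since $n\lambda^{2\zeta+\gamma}\ge1$ and $n\lambda\ge1$. Markov's inequality gives the
fourth event. Together with the first, it yields
\begin{equation}\label{eq:noise}
\|\TXL^{-\frac12}\SX^*(\bby-\SX w)\|\lesssim\lambda^\zeta .
\end{equation}

If $\zeta\le1$, put $w'=w$ and note that $\|\TK_\lambda^{-1/2}w\|\le R\lambda^{\zeta-1}$.
If $\zeta>1$, write $w=\TK^\beta v$ with $\beta=\zeta-\frac12$ and $\|v\|\le R$, and put
$w'=(\TK^\beta-\TX^\beta)v$. Then
$\|w'\|\lesssim n^{-(\beta\wedge1)/2}\le\lambda^\beta$, because
$n^{-1/2}\le\lambda^\zeta\le\lambda^{\beta\vee1}$. In both cases
$\|\TXL^{-1/2}w'\|\lesssim\lambda^{\zeta-1}$.

Finally, let $w''=\mathbf 1_{[0,\lambda]}(\TX)w'$ and $v'=\TX^{-1/2}(w'-w'')$. Then
$\|v'\|\lesssim\lambda^{\zeta-1}$ and $\|\TXL^{1/2}w''\|\lesssim\lambda^\zeta$. Take
$\omega_0=w-w''$ and $\epsilon=(\bby-\SX w)+\SX w''$. The bound on $\epsilon$ follows
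from \eqref{eq:noise}. The bound on $\err_a(\omega_0)$ follows from
$\|\LK^{-a}\IK w''\|_\rho\le\lambda^{-a}\|\TK_\lambda^{1/2}w''\|\lesssim\lambda^{\zeta-a}$.
\qed

\subsection{Proof of Lemma \ref{lem:stat}}
Suppose first that $2\zeta+\gamma>1$. We use Assouad's method. Let
$d=\lceil n^{\gamma/(2\zeta+\gamma)}\rceil$ and $\eta=cd^{-1/\gamma}$. Let $x$ be uniform
on the points $\sqrt{d\eta}\,e_j$, $j\le d$. Given $\sigma\in\{\pm1\}^d$, let
$y\in\{\pm(M\wedge Q)\}$ have conditional mean $c'\eta^\zeta\sigma_j$ at the $j$-th
point. Here $\LK=\eta I$, and $\rho\in\mathcal P$ for small $c$ and $c'$.

Flipping one $\sigma_j$ changes the law of the sample by a Kullback--Leibler divergence
of at most $Cnc'^2\eta^{2\zeta}/d\le Cc'^2$. For small $c'$, the total variation distance
is at most $1/10$. Let $\sigma$ be uniform. For each $j$, the sign of
$\la\hat\omega,e_j\ra$ then differs from $\sigma_j$ with probability at least $0.45$. So
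at least a tenth of the signs are wrong with probability at least $1/3$. In that case
$\err_a(\hat\omega)\ge c'\eta^{\zeta-a}/\sqrt{10}\gtrsim r_n$.

Suppose now that $2\zeta+\gamma\le1$. We use a rarely observed input, as in \cite{sha}.
Let $\eta=1/(4n)$ and $\sigma\in\{\pm1\}$. Let $x=c\sqrt\eta\,e_1$ with probability
$1-\eta$, and $x=c(e_1+\sigma e_2)$ otherwise. Let $y=\la\omega_\sigma,x\ra$, where
$\omega_\sigma=c'\eta^{\zeta-1/2}(e_1-\sigma e_2)$. Both nonzero eigenvalues of $\TK$ lie
in $[c^2\eta/4,3c^2\eta]$, and $|y|\le cc'\eta^\zeta$. So $\rho\in\mathcal P$ for small
$c$ and $c'$. With probability at least $3/4$, the sample contains only the first point
and does not depend on $\sigma$. Hence, for one value of $\sigma$, we have
$|\la\hat\omega-\omega_\sigma,e_2\ra|\ge c'\eta^{\zeta-1/2}$ with probability at least
$3/8$. Then $\err_a(\hat\omega)\gtrsim\eta^{\zeta-a}\gtrsim r_n$. \qed

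\subsection{Proof of Lemma \ref{lem:chase}}
Let $\sigma$ be the uniform law on the unit sphere of $\mR^d$, and let $\mathsf W$ be the
Wasserstein distance of order $1$. Call a law on the sphere \emph{isotropic} if its
second moment matrix is $I/d$. Both $\sigma$ and the law of $\psi_0$ are isotropic. Put
$\psi_i=O_i\psi_{i-1}$.

For $1\le i\le p$, let $\mathcal F_i$ be the $\sigma$-field generated by the inputs of
all players other than $i$, and by the messages of rounds $1,\dots,i$. Let $\pi_i$ be the
conditional law of $O_i$ given $\mathcal F_i$. It has an explicit form.
\begin{itemize}
\item[(L)] Let $E_i$ be spanned by the vectors $v$ for which $O_iv$ was published, and by
the published vectors $O_i^\top v$, in rounds $1,\dots,i$. Then $\dim E_i\le pm$, and
$\pi_i$ is the invariant law on the rotations that agree with $O_i$ on $E_i$. This is the
usual conditioning of a Haar matrix; compare \cite[Theorem 3.1]{dem}. It follows by
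induction on the queries. Given the other inputs, each query is determined by the earlier
answers, and its answer fixes $O_i$ on at most one further direction. The law on the
remaining directions stays rotation invariant.
\item[(N)] Let $\mathcal A_i$ be the set of rotations for which player $i$, in response
to the same earlier messages, would have published the same messages in rounds
$1,\dots,i$. Given the other inputs, $\mathcal A_i$ is the cell containing $O_i$ in a
partition of $SO(d)$ into at most $2^{pmd}$ cells. So $\pi_i$ is the Haar measure
$\mathsf h$ conditioned on $\mathcal A_i$, and
$\mE\log(1/\mathsf h(\mathcal A_i))\le pmd$.
\end{itemize}
In both cases, \emph{$\pi_i$ is determined by $O_i$ and the messages of rounds
$1,\dots,i-1$}. This is where we use that the players publish simultaneously.

For a unit vector $v$, let $\Psi_i(v)$ be the distance $\mathsf W$ between $\sigma$ and
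the law of $Ov$, where $O\sim\pi_i$. The function $\Psi_i$ is $1$-Lipschitz. We claim
that there are random variables $\alpha_i$ such that
\begin{equation}\label{eq:iso}
\int\Psi_i\,d\varsigma\le\alpha_i\ \text{ for every isotropic }\varsigma,\qquad
\mE\alpha_i\le\alpha:=C\sqrt{pm/d},
\end{equation}
where $C$ is universal.

\paragraph{Proof of \eqref{eq:iso} in case (L).}
Let $\Pi$ be the projection onto $E_i$. For $O\sim\pi_i$, the vector $Ov$ has the law of
$O_i\Pi v+\|v-\Pi v\|\chi$, where $\chi$ is uniform on the unit sphere of
$(O_iE_i)^\perp$. So its law is within $2\|\Pi v\|$ of the law of $\chi$. If $v\sim\sigma$
is independent of $O$, then $Ov\sim\sigma$. Hence $\sigma$ is within $2\sqrt{pm/d}$ of
the law of $\chi$. Thus $\Psi_i(v)\le2\|\Pi v\|+2\sqrt{pm/d}$, and we can take
$\alpha_i=4\sqrt{pm/d}$.

\paragraph{Proof of \eqref{eq:iso} in case (N).}
Let $g$ be a function on $SO(d)$ that is $1$-Lipschitz for the Hilbert--Schmidt norm and
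has Haar mean zero. Then $\int\mathrm e^{tg}d\mathsf h\le\mathrm e^{Ct^2/d}$ for all $t$,
with a universal $C$ \cite[Chapter 5]{meckes}. By Jensen's inequality,
$t\int g\,d\pi_i\le Ct^2/d+\log(1/\mathsf h(\mathcal A_i))$. We optimize over $t$ and
apply Kantorovich duality. This gives a coupling of $O\sim\pi_i$ and $O'\sim\mathsf h$
under which the mean of $\|O-O'\|_{HS}$ is at most
$2\sqrt{C\log(1/\mathsf h(\mathcal A_i))/d}$. Since $O'v\sim\sigma$, the mean of
$\|(O-O')v\|$ under this coupling bounds $\Psi_i(v)$. For isotropic $\varsigma$,
\[
\int\|(O-O')v\|\,d\varsigma(v)\le d^{-1/2}\|O-O'\|_{HS}.
\]
So we can take $\alpha_i=2d^{-1}\sqrt{C\log(1/\mathsf h(\mathcal A_i))}$, whose mean is
at most $2\sqrt{Cpm/d}$.

\paragraph{Induction on the rounds.}
We show that $\mE\Psi_i(\psi_{i-1})\le i\alpha$. The function $\Psi_1$ depends only on
$O_1$, which is independent of the isotropic vector $\psi_0$. So \eqref{eq:iso} gives the
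case $i=1$.

Let $1\le i<p$. The vector $\psi_{i-1}$ is $\mathcal F_i$-measurable. Therefore the
conditional law of $\psi_i$ given $\mathcal F_i$ is at distance $\Psi_i(\psi_{i-1})$ from
$\sigma$. The function $\Psi_{i+1}$ is determined by $O_{i+1}$ and the messages of rounds
$1,\dots,i$, so it is also $\mathcal F_i$-measurable. As it is $1$-Lipschitz,
\[
\mE[\Psi_{i+1}(\psi_i)\,|\,\mathcal F_i]\le\int\Psi_{i+1}\,d\sigma+\Psi_i(\psi_{i-1})
\le\alpha_{i+1}+\Psi_i(\psi_{i-1}).
\]
Taking expectations completes the induction.

Finally, let $\Pi_E$ be the projection onto $E$. The function $v\mapsto\|\Pi_Ev\|$ is
$1$-Lipschitz and $\mathcal F_p$-measurable. The same argument gives
$\mE\|\Pi_E\psi_p\|\le\sqrt{m/d}+p\alpha$, which is at most $1/8$ when $C_1$ is large. By
Markov's inequality, $\|\Pi_E\psi_p\|\le1/2$ with probability at least $3/4$. Since
$\psi_p$ is a unit vector, the lemma follows. \qed

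\subsection{Proof of Lemma \ref{lem:path}}
Let $t_j$ be the weight of the edge $\{j-1,j\}$. The weights are at most $1$, so
$\|J_s\|\le2$. Let $z$ be supported on the column vertices, and put $f=J_sz$. At the row
vertex $-r$ we have $t_{-r+1}z(-r+1)=f(-r)$. The weights are non-increasing, so at every
other row vertex $j$,
\[
t_{j+1}|z(j+1)|\le|f(j)|+t_j|z(j-1)|\le|f(j)|+t_{j-1}|z(j-1)| .
\]
By induction, $s|z(j)|\le\|f\|_1$ for all $j$, and so $\|z\|\le\ell\|f\|/s$. The matrix
$J_s$ consists of its square column-to-row block and the transpose of that block. This
proves the bound on the singular values.

Let $\mathcal I$ be the set of column vertices $j\ge-1$. We prescribe $u$ on $\mathcal I$
as follows. Put $u(j)=(-1)^{(k-j)/2}s^k$ for $j\ge0$, and $u(-1)=-su(1)$ if $k$ is odd.
Every vector that is supported on the column vertices and takes these values satisfies
$(J_su)(j)=0$ for all $j\ge0$. Note that $|u(j)|\le s^{j\vee0}$ on $\mathcal I$.

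We realize these values by a vector of the form $u=J_s^Ng$, with
$g=\sum_{i\in\mathcal I}g_i\mathbf 1_{\{i-N\}}$. The vertices $i-N$ lie in $[-r,0]$. By
parity, $u$ is supported on the column vertices. The entry $J_s^N(j,i-N)$ is the total
weight of the walks of length $N$ from $i-N$ to $j$. There is no such walk if $j>i$. If
$j=i$, there is exactly one, of weight $s^{j\vee0}$. If $j<i$, there are at most $2^N$.
Each of them crosses at least $j\vee0$ edges of weight $s$. Hence, for $j\in\mathcal I$,
\[
s^{-(j\vee0)}u(j)=g_j+\sum_{i\in\mathcal I,\ i>j}h_{ji}\,g_i,\qquad0\le h_{ji}\le2^N .
\]
This system is triangular with unit diagonal, and its left sides are at most $1$ in
absolute value. So it has a solution with $\|g\|\le C(k,N)$, uniformly in $s$. Finally,
$J_su=J_s^{N+1}g$ and $N\ge2\zeta$. Therefore both $\|J_su\|$ and
$\big\||J_s|^{-2\zeta}J_su\big\|$ are at most $2^{N+1}\|g\|$. \qed

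\end{document}
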